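# Mistake Bounds on the Noise-Free Bandit Game with an Eavesdropping Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the noise-free $K$-armed bandit game with $\alpha$ lossless arms when the adversary observes only the output of a fixed, publicly known channel of rank $r$ applied to the chosen arm. We construct a player who makes $O\big(\frac{r(K-\alpha)}{\alpha}\log^3\frac{2rK}{\alpha}\big)$ expected mistakes for every number $T$ of rounds. For channels in general position, $\Omega\big((K-\alpha)\min\{1,r/\alpha\}\big)$ mistakes can be forced as $T\to\infty$. The value $K-\alpha-\Theta(1/T)$ of the fully adaptive game persists if and only if $r=K$.

*Keywords:* online learning, bandit problem, mistake bound, imperfect monitoring

## 1. Introduction

In the *noise-free multi-armed bandit game* of Nakamura, Helmbold and Warmuth [1], an adversary assigns losses in $\{0,1\}$ to $K$ arms in each of $T$ rounds. The player chooses one arm and sees only its loss, and a loss of 1 is a mistake. At least $\alpha$ arms must stay lossless throughout, so a player who never returns to the arm of a mistake errs at most $K-\alpha$ times.

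It is shown in [1] that an adversary who sees the player's past choices nearly attains this trivial bound: the minimax expected number of mistakes is $K-\alpha-\Theta(1/T)$. Against an oblivious adversary it is only $(K-\alpha)/(\alpha+1)$ for large $T$. For $\alpha=K/2$, these values are about $K/2$ and about 1.

We ask how far the adversary in this lower bound can be weakened. Our adversary *eavesdrops*. Whenever arm $a$ is chosen, it receives a random signal with distribution $W_a$, and it observes nothing else. Gaps between oblivious and adaptive adversaries have been studied for bandit classification [2], and noise in the player's feedback has been studied in [3]. Rank conditions on signal distributions are classical in repeated games [4]. We know of no earlier mistake bounds for the present model.

As an example, let the signal be a coin flip whose bias is different for each arm. Such signals eventually identify any arm to which the player sticks, so one might expect a patient adversary to recover the bound of [1]. It cannot. For $\alpha=K/2$, our player makes $O(1)$ expected mistakes, whatever $K$, $T$ and the biases are.

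A natural way to hide is to play uniformly on a secret random sample of arms. However, the signals reveal the mean of the sample ever more precisely, and our analysis of that strategy loses a factor $\log T$ (Sec. 5.2). Our main player instead mixes the sampled arms so that the signal follows a public distribution *exactly*. When mistakes make this impossible, a short random test selects a new public distribution. The main work is to show that neither the tests nor their timing reveal much about the sample.

Let $r$ be the rank of the channel $W=(W_1,\dots,W_K)$. Our bounds on the minimax expected number of mistakes are the following.

- For every $W$ and $T$, it is $O\big(\frac{r(K-\alpha)}{\alpha}\log^2(2r)\log\frac{2rK}{\alpha}\big)$. The player needs to know $W$, but neither $\alpha$ nor $T$.
- If any $r$ of the $W_a$ are linearly independent, its limit as $T\to\infty$ is at least $\frac{K-\alpha}{12}\min\{1,r/\alpha\}$.
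- It is $K-\alpha-\Theta(1/T)$ for each fixed channel with $r=K$, and at most $K-\alpha-\frac1{2K}$ if $r<K$.

Thus, in general position and up to logarithmic factors, the limit is $r$ times the oblivious value until it saturates at $K-\alpha$.

We borrow several tools. Subsampling is standard when many arms are optimal [5], and bounding leakage by description length comes from adaptive data analysis [6]. The public distribution uses the Forster transform [7, 8, 9], which has also been applied to centerpoints and Tverberg partitions of a fixed point set (see [10], which credits the first such use to Cherapanamjeri). Our tests combine Maurey's sampling argument [11] with testing by betting [12]. Our adversary adapts the idea from [1] of waiting and then making an arm permanently lossy.

Sec. 2 defines the game. Sec. 3 analyzes a subroutine that halves the set of candidate arms, and Sec. 4 proves the upper and lower mistake bounds. Sec. 5 treats channels of full rank and a better informed adversary. Sec. 6 lists open problems.

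## 2. Problem Setting

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. Norms are Euclidean unless stated otherwise. We assume $1\le\alpha<K$ and put $\beta=K-\alpha$.

A *channel* $W$ consists of probability vectors $W_1,\dots,W_K$ on a finite set $\mathcal Y$. Both sides know $W$. Round $t\in[T]$ has three steps.

1. The adversary picks $\boldsymbol\ell_t\in\{0,1\}^K$.
2. The player picks an arm $I_t$ and observes only $\ell_{t,I_t}$.
3. A signal $Y_t\sim W_{I_t}$ is drawn with fresh randomness and shown only to the adversary.

Both sides may randomize. The adversary knows the player's algorithm, but observes neither $I_t$ nor $\ell_{t,I_t}$.

As in [1], an arm is *polluted* once it has been assigned loss 1, and *clean* until then. It is *dirty* once the player has made a mistake on it. Whatever it observes, the adversary may pollute at most $\beta$ arms. Let $L^*(W,T,\alpha)$ be the minimax expected number of mistakes. It is nondecreasing in $T$, and we denote its limit by $L^*(W,\infty,\alpha)$.

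The *rank* $r$ of $W$ is the dimension of the span of the $W_a$. The channel is in *general position* if any $r$ of the $W_a$ are linearly independent. Almost every channel with $|\mathcal Y|=r\le K$ has rank $r$ and is in general position. Rank 1 gives the oblivious adversary of [1], and $Y_t=I_t$ gives the adaptive one.

The *signal law* of a distribution $\pi$ on arms is $\pi W=\sum_a\pi(a)W_a$.

## 3. Leakage Bounds for the Halving Subroutine

The player keeps a set $P$ of candidate arms. We first attach a signal law to each such set.

**Proposition 1.** *For every nonempty $P\subseteq[K]$, there are $d\in[r]$, a set $Q\subseteq P$ with $|Q|\ge d|P|/r$, and a linear bijection $\Lambda:\mathrm{span}\{W_a:a\in Q\}\to\mathbb R^d$ such that the unit vectors $x_a=\Lambda W_a/\|\Lambda W_a\|$ satisfy*
$$\frac1{|Q|}\sum_{a\in Q}x_ax_a^\top=\frac1d I. \tag{1}$$

(Proof) Consider a finite multiset of nonzero vectors in a $d$-dimensional space. The generalized Forster theorem ([8]; see [9, Theorem 2.1]) gives a linear bijection with property (1), provided that every proper nonzero subspace $V'$ contains less than a $(\dim V')/d$ fraction of the vectors.

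Among the nonzero subspaces $V$ of $\mathrm{span}\{W_1,\dots,W_K\}$ that contain $W_a$ for at least $(\dim V)|P|/r$ arms $a\in P$, choose one of least dimension. Let $Q=\{a\in P:W_a\in V\}$. By minimality, the theorem applies to these vectors in $V$. □

Fix such a choice for every $P$, and write $\mathrm{avg}$ for the average over $a\in Q$. Define
$$w_a=\frac1{\|\Lambda W_a\|},\qquad \bar w=\mathrm{avg}\,w_a,\qquad \mu=\mathrm{avg}\,x_a,\qquad q=\frac{\mathrm{avg}(w_aW_a)}{\bar w}.$$
The subroutine has a parameter $M\ge1$ that bounds its sample size. We set
$$J=\lceil\log_2(16r)\rceil,\quad H=\lceil64\ln(64rM)\rceil,\quad c_-=\frac1{2rM},\quad c_+=2^JH,\quad \kappa=128rJH.$$

A set $R\subseteq Q$ *covers* $P$ if $\mu=\sum_{a\in R}c_ax_a$ for some coefficients $c_a\in[c_-,c_+]$. Applying $\Lambda^{-1}$ then gives $\sum_{a\in R}c_aw_aW_a=\bar wq$. Summing the coordinates shows that
$$\pi(a)=c_aw_a/\bar w\qquad(a\in R) \tag{2}$$
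is a probability distribution. Its signal law is $q$, which does not depend on $R$.

When the available arms do not cover $P$, the player shrinks $P$. A *test* is a sequence $(\sigma_1,a_1),\dots,(\sigma_k,a_k)$ in $\{\pm1\}\times Q$ of length $k\in\{2H,4H,\dots,2^JH\}$. It *flags* the arms $a\in Q$ for which
$$F_a=\prod_{i=1}^k\Big(1+\frac{\sigma_i\langle x_{a_i},x_a\rangle}{32}\Big)\ge8M.$$
The next lemma provides a test that spares the player's arms and makes progress in proportion to its length.

**Lemma 1.** *Suppose that $R\subseteq Q$ has at most $M$ elements and does not cover $P$. Then, for some $k$, there is a distribution on tests of length $k$ such that*

1. *every test has probability at most $2(r/|Q|)^k$, and*
2. *every test in the support flags at least $2k|P|/\kappa$ arms, none of them in $R$.*

(Proof) Separate $\mu$ from the compact convex set $\{\sum_{a\in R}c_ax_a:c_a\in[c_-,c_+]\}$. This gives a unit vector $u$ such that, with $u_a=\langle u,x_a\rangle$,
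$$\langle u,\mu\rangle>\sum_{a\in R}(c_+u_a^+-c_-u_a^-)\ge c_+\sum_{a\in R}u_a^+-\frac1{2d}.$$
Hence $\mathrm{avg}\,u_a\ge-1/(2d)$, and $u_a\le2/c_+$ for all $a\in R$.

Let $D=d\cdot\mathrm{avg}|u_a|$. By (1), $D\ge d\cdot\mathrm{avg}\,u_a^2=1$. Draw $a'\in Q$ with probability $d|u_{a'}|/(D|Q|)$, which is at most $r/|Q|$. Let $\sigma$ be the sign of $u_{a'}$ and put $z=\sigma x_{a'}$. By (1), $\mathbb Ez=u/D$. Define
$$f_a=\mathbb E\langle z,x_a\rangle=u_a/D,\qquad s_a=\mathbb E\langle z,x_a\rangle^2.$$
Then $\mathrm{avg}|f_a|=1/d$ and $\mathrm{avg}\,f_a\ge-1/(2d)$, so $\mathrm{avg}\,f_a^+\ge1/(4d)$. Also $\mathrm{avg}\,s_a=1/d$ by (1).

The arms with $f_a<s_a/8$ contribute at most $1/(8d)$ to $\mathrm{avg}\,f_a^+$. The arms with $f_a\le2^{-J}$ contribute at most $1/(16d)$. Since $f_a\le1$, there is $j\in[J]$ for which
$$G=\{a\in Q: f_a\ge s_a/8,\ \ 2^{-j}<f_a\le2^{1-j}\}$$
satisfies $2^{1-j}|G|/|Q|\ge1/(16dJ)$. Put $k=2^jH$. Using $|Q|/d\ge|P|/r$, we get $|G|\ge4k|P|/\kappa$.

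Form a test from $k$ independent copies of $(\sigma,a')$. For $a\in R$,
$$\mathbb EF_a=(1+f_a/32)^k\le e^{k/(16c_+)}<2.$$
By Markov's inequality and a union bound, some arm of $R$ is flagged with probability at most $1/4$.

For $a\in G$, the inequality $1/(1+\xi)\le1-\xi+2\xi^2$ for $|\xi|\le1/2$ gives
$$\mathbb EF_a^{-1}\le\Big(1-\frac{f_a}{32}+\frac{s_a}{512}\Big)^k\le e^{-kf_a/64}\le e^{-H/64}\le\frac1{64M}.$$
So $a$ is unflagged with probability at most $1/8$. More than half of $G$ is therefore unflagged with probability at most $1/4$.

Condition on neither of these two bad events occurring. This gives claim 2. It at most doubles every probability, which gives claim 1. □

---

**Algorithm 1: Player Halve$(P_0,p,M)$**

1. Put each arm of $P_0$ into a secret sample $S$ independently with probability $1-e^{-p}$. If $|S|>M$, return $\emptyset$.
2. Set $P\leftarrow P_0$. While $|P|>|P_0|/2$:
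   - Let $Q$ be the set attached to $P$, and let $R$ be the set of non-dirty arms in $S\cap Q$.
   - If $R$ covers $P$, play one round using distribution (2).
   - Otherwise, draw a test as in Lemma 1 and discard the flagged arms from $P$.
3. Return $P$.

---

A call of Halve *ends* when it returns or when it is about to play round $T+1$. Let $X$ be its number of mistakes and $k$ the total length of its tests. Let $Z$ be the number of arms that its tests discard and that are still clean when it ends. All three are 0 if $|S|>M$.

By Lemma 1, the tests discard at least $k|P_0|/\kappa$ arms. Consequently,
$$k\le\kappa\qquad\text{and}\qquad Z\ge k|P_0|/\kappa-\beta. \tag{3}$$

**Lemma 2.** *Suppose that $p|P_0|\le M$. Fix the adversary's random bits and the history before the call. Then, for $\lambda\in\{1,2\}$,*
$$\mathbb E\big[\lambda^Xe^{pZ}(4r)^{-k}\big]\le4e^{(\lambda-1)p\beta}.$$
*In particular, $\Pr\{Z\ge z\}\le4(4r)^\kappa e^{-pz}$ for every $z$.*

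(Proof) The tests divide the call into *periods*, possibly empty, during which $P$ is constant. Each period is followed by a test, except for a final period cut off by the horizon. Within a period, $R$ changes only at mistakes. So a nonempty period followed by a test ends with a mistake, whose arm we call the *trigger*.

The *record* $\rho$ of the call lists, for each period, its signals, its trigger if any, and the following test if any. The record determines the sets $P$ and all loss vectors. Hence it determines $k$, the number $N$ of tests, and three sets:

- the set $U$ of arms polluted by the end of the call;
- the set $\Gamma\subseteq U$ of triggers, which are distinct;
- the set $\mathcal Z$ of discarded arms outside $U$, whose size is $Z$.

We compare the record with the output of a simulator that does not know $S$. For the current $P$ and $a\in Q$, put
$$g_a(y)=\min\{q(y),\ c_-w_aW_a(y)/\bar w\}.$$
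The simulator computes each loss vector from the preceding signals. It starts each period by choosing one of three options uniformly.

1. Leave the period empty.
2. Choose $a\in Q$ uniformly. In each round $t$, emit $y$ and continue with probability $q(y)-\ell_{t,a}g_a(y)$. Emit $y$ and end the period with trigger $a$ with probability $\ell_{t,a}g_a(y)$. If time runs out, output no record.
3. Emit independent signals with law $q$ through round $T$, and stop.

After options 1 and 2, it chooses one of the $J$ lengths uniformly, chooses a uniform test of that length, and updates $P$. It stops once $|P|\le|P_0|/2$. Let $\nu(\rho)$ be the probability that it outputs $\rho$, so that $\sum_\rho\nu(\rho)\le1$.

Fix $S$ with $|S|\le M$ and a record $\rho$. We bound $\Pr\{\rho\mid S\}$ step by step, conditioning on any full history from which $\rho$ can still occur.

In every round of a period with trigger $a$, the set $R$ must cover $P$ and contain $a$. The distribution $\pi$ used in that round has signal law $q$, so $\pi(a)W_a(y)\le q(y)$. By (2),
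$$g_a(y)\le\pi(a)W_a(y)\le(c_+/c_-)\,g_a(y).$$
Before the last round of the period, the record requires a given signal $y$ without a mistake on $a$. This has probability
$$q(y)-\ell_{t,a}\pi(a)W_a(y)\le q(y)-\ell_{t,a}g_a(y).$$
In the last round, it requires a given signal $y$ with a mistake on $a$. This has probability at most $(c_+/c_-)\ell_{t,a}g_a(y)$.

In a period cut off by the horizon, each signal has law $q$, as it does for the simulator. By Lemma 1, a test of length $k'$ is at most $2J(2r)^{k'}$ times as likely as it is for the simulator. Accounting also for the simulator's choices of options and triggers, we obtain
$$\Pr\{\rho\mid S\}\le3\,\nu(\rho)\,(6J)^N(2r)^k\big(|P_0|c_+/c_-\big)^{|\Gamma|}. \tag{4}$$

A test discards an arm of $S$ only if that arm is dirty. So $\rho$ is impossible unless $\Gamma\subseteq S$ and $S\cap\mathcal Z=\emptyset$. Moreover, $X\le|S\cap U|$. For a fixed $\rho$, independent sampling gives
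$$\mathbb E_S\big[\lambda^{|S\cap U|}\,\mathbb 1\{\Gamma\subseteq S,\ S\cap\mathcal Z=\emptyset\}\big]\le(2p)^{|\Gamma|}e^{-pZ}e^{(\lambda-1)p\beta}. \tag{5}$$
Combine (4) and (5), using $p|P_0|\le M$ and $|\Gamma|\le N$. The contribution of $\rho$ to the expectation in the lemma is at most
$$3\,\nu(\rho)\,e^{(\lambda-1)p\beta}\,2^{-k}\,(12JMc_+/c_-)^N.$$
Since $J\le4r$ and $2^J\le32r$, we have $12JMc_+/c_-\le(64rM)^3H\le4^H$. Every test has length at least $2H$, so the product of the last two factors is at most 1.

Summing over $\rho$, and adding at most 1 for the event $|S|>M$, proves the first claim. The second follows from Markov's inequality with $\lambda=1$, since $k\le\kappa$. □

**Remark 1.** *The weights $w_a$ can differ by arbitrarily large factors, so a period can last arbitrarily long. The constraint $c_a\in[c_-,c_+]$ makes its length predictable from the trigger alone, up to a factor $c_+/c_-$ in likelihood. This is why neither $T$ nor the entries of $W$ appear in Lemma 2.*

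## 4. Mistake Bounds for the Eavesdropping Game

Tverberg's theorem [13] says that any family of at least $(n-1)r+1$ points in $\mathbb R^{r-1}$ can be partitioned into $n$ parts whose convex hulls share a point. The $W_a$ lie in an affine space of dimension $r-1$. Hence there are $\lceil K/r\rceil$ distributions on arms with disjoint supports and a common signal law. We call them the *opening distributions*.

Let $b(m)=\kappa\ln(4r)$, where $\kappa$ is computed with $M=64m$. Then $b(m)\ge10$ and $b(m)=O(r\log^2(2r)\log(2rm))$. For $x\ge1$, let $m(x)$ be the least power of two such that $m\ge x\,b(m)$ for all powers of two $m\ge m(x)$. Then
$$m(x)=O\big(xr\log^2(2r)\log(2rx)\big). \tag{6}$$
Put $m_*=m(16)$, which depends only on $r$.

---

**Algorithm 2: Player RepHalve$(W)$**

1. Choose an opening distribution uniformly. Draw an arm from it in each round until the first mistake.
2. For $m=m_*,2m_*,4m_*,\dots$, make the following *pass*:
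   - Set $P\leftarrow[K]$ and $j\leftarrow0$.
   - While $P\ne\emptyset$, set $P\leftarrow\text{Halve}(P,(3/2)^jm/K,64m)$ and $j\leftarrow j+1$.

---

**Theorem 1.** *For every channel of rank $r$ and all $\alpha$ and $T$, RepHalve never makes more than $K-\alpha$ mistakes. Its expected number of mistakes is at most*
$$C\,\frac{r(K-\alpha)}{\alpha}\log^2(2r)\log\frac{2rK}{\alpha},$$
*where $C$ is an absolute constant.*

(Proof) The first claim holds because dirty arms are never played.

Consider a pass with parameter $m$, conditioned on the history before it. Call $j$ starts with $|P|\le2^{-j}K$, so its expected sample size is at most $p|P|\le(3/4)^jm$. In particular, Lemma 2 applies. Summing over $j$ shows that the pass makes at most $4m$ expected mistakes. It also shows that some sample exceeds $64m$ with probability at most $1/16$.

If the pass finishes without an oversized sample, its tests have discarded all arms, including at least $\alpha$ clean ones. Some call $j$ then has $Z\ge(\alpha/4)(3/4)^j$. For $m\ge m(8K/\alpha)$, Lemma 2 bounds the probability of this by
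$$\sum_{j\ge0}4\exp\Big(b(m)-\frac{m\alpha}{4K}\Big(\frac98\Big)^j\Big)\le\sum_{j\ge0}4e^{-b(m)(1+j/4)}\le\frac1{16}.$$
Such a pass therefore finishes with probability at most $1/8$. Put $m'=\max\{m,m(8K/\alpha)\}$. From the start of any pass with parameter $m$, the expected number of remaining mistakes is at most
$$8m'+\sum_{i\ge1}4\cdot2^im'\cdot8^{-i}\le10m'. \tag{7}$$

If $\alpha\le3K/4$, then $K\le4\beta$. By (7), the expected total is at most $1+10\,m(16K/\alpha)$, and (6) gives the claim.

Now let $\alpha>3K/4$, so that $m(8K/\alpha)\le m_*$. The first call of Halve has $P_0=[K]$ and $p=m_*/K$. Since $m_*\ge\kappa\ln(4r)$, Ineq. (3) gives $e^{pZ}(4r)^{-k}\ge e^{-p\beta}$. Lemma 2 with $\lambda=2$ then yields $\mathbb E2^X\le4e^{2p\beta}$. By Jensen's inequality,
$$\mathbb EX\le2+3m_*\beta/K.$$

This call returns only if $|S|>64m_*$ or $Z\ge K/2-\beta\ge K/4$. The first event has probability at most $1/m_*$ by Chebyshev's inequality. The second has probability at most $4e^{-3m_*/16}\le1/m_*$ by Lemma 2. After a return, the rest of the pass and all later passes cost at most $4m_*+20m_*$ expected mistakes. So, given any history of step 1, step 2 costs at most $50+3m_*\beta/K$ in expectation.

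Finally, we bound the probability of reaching step 2. Couple the player with one who continues step 1 for all $T$ rounds. For that player, the signals are independent of the choice of opening distribution, and hence so is the final polluted set. This set meets at most $\beta$ of the supports. A first mistake therefore occurs with probability at most $\min\{1,r\beta/K\}$. The expected total is at most $(51r+3m_*)\beta/K$, and (6) completes the proof. □

We turn to the adversary. For $h\ge1$, call $W$ *$h$-identifiable* if distinct distributions, each supported on at most $h$ arms, have distinct signal laws. The following routine fact is proved in Appendix A.

**Proposition 2.** *If $W$ is $h$-identifiable, there are an integer $\omega\ge K$ and a map $\mathrm{vote}:\mathcal Y^\omega\to[K]$ with the following property. Fix a sequence of $\omega$ arms, all but at most $K$ of whose entries lie in a set of at most $h$ arms. With probability at least $1-1/(4K)$, the vote of its signals is an arm that occurs at least $K$ times in the sequence.*

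The adversary has parameters $n_0,n_1\ge0$ with $n_0+n_1\le\beta$. We assume $T\ge(n_1+1)\omega$. Once it pollutes an arm, it gives that arm loss 1 in every remaining round.

---

**Algorithm 3: Adversary Vote&Trap$(n_0,n_1)$**

1. Pollute a uniformly random set of $n_0$ arms. Let $A$ be the set of the other arms.
2. Put $N=\lfloor T/((n_1+1)\omega)\rfloor$. Play $n_1$ *blocks*, each consisting of $N$ *windows* of $\omega$ rounds. In each block:
   - Set the scores of all arms to 0, and draw $\theta$ uniformly from $(0,N/(2K)]$.
   - After each window, add 1 to the score of the voted arm and subtract $1/(2K)$ from every score.
   - Select the first arm whose score reaches $\theta$, and pollute it at once.
3. Keep the loss vector unchanged in the remaining rounds.

---

Exactly one arm is selected in each block, because the most frequently voted arm finishes with score at least $N/(2K)$.

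**Lemma 3.** *Let $W$ be $h$-identifiable. Against any player, Vote&Trap ensures with probability $1-O(1/T)$ that at least one of the following holds:*

- *(a) the player makes at least $K$ mistakes;*
- *(b) more than $h$ distinct arms of $A$ are played;*
- *(c) at least $n_1+1$ distinct arms of $A$ are played, and mistakes occur on $n_1$ of them.*

*The implied constant depends only on $W$ and $h$.*

(Proof) A block *succeeds* if its selected arm was clean and is played later in the block.

Fix the player's random bits and the history before a block. The player does not see the signals, so the arms it would choose in the block, if nothing new were polluted, form a fixed *reference sequence*. Generate signals and scores for this sequence independently of $\theta$. The actual play can be coupled to follow it until a newly polluted arm is played. If the block fails, the two agree throughout the block.

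Suppose that the reference sequence has at least $K$ plays of already polluted arms, or more than $h$ distinct clean arms. Then failure implies (a) or (b).

Otherwise, Proposition 2 applies to each window. For a clean arm $a$, let $\tau_a$ be the last window in which it occurs. Put $\tau_a=0$ if $a$ is polluted or never occurs. In the windows after $\tau_a$, arm $a$ receives votes independently, each with probability at most $1/(4K)$. Each of its score increments $\xi$ in these windows satisfies
$$\mathbb Ee^\xi\le\Big(1+\frac{e-1}{4K}\Big)e^{-1/(2K)}\le1.$$
Let $\Delta_a\ge0$ be the largest amount by which its later score exceeds its score after window $\tau_a$. The maximal inequality for nonnegative supermartingales gives $\Pr\{\Delta_a\ge x\}\le e^{-x}$, so $\mathbb E\Delta_a\le1$.

If the block fails with $a$ selected, the score of $a$ first reaches $\theta$ in window $\tau_a$ or later. Given the reference scores, this confines $\theta$ to an interval of length at most $1+\Delta_a$. Summing over $a$, the block fails with probability at most $4K^2/N$.

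Thus, outside an event of probability at most $4K^3/N=O(1/T)$, either (a) holds, or (b) holds, or all blocks succeed. In the last case, mistakes occur on $n_1$ distinct arms of $A$. Step 3 lasts at least $K$ rounds, in which the player either makes $K$ mistakes or plays a clean arm. This gives (a) or (c). □

**Theorem 2.** *If $W$ has rank $r$ and is in general position, then*
$$L^*(W,\infty,\alpha)\ge\frac{K-\alpha}{12}\min\Big\{1,\frac r\alpha\Big\}.$$

(Proof) For $r=1$, use the oblivious value $\beta/(\alpha+1)$ from [1, Sec. 5.2]. For $r\ge2$, general position makes $W$ $h$-identifiable with $h=\lfloor r/2\rfloor$.

List the arms in the order of their first play against Vote&Trap, and append the unplayed arms in increasing order. The selected arms depend only on the signals and thresholds. So at any time, the play depends on $A$ only through the membership of the arms already played. The positions of the $n_0$ initially polluted arms in the list therefore form a uniformly random set.

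For $j\le K-n_0$, let $V_j$ be the number of these arms that precede the $j$th arm of $A$. Then
$$\mathbb EV_j=\frac{jn_0}{K-n_0+1}.$$
A player who plays $j$ distinct arms of $A$ makes at least $V_j$ mistakes. Since $V_j\le K$, the exceptional event of Lemma 3 has no effect as $T\to\infty$.

*Case $\alpha\le K/2$.* Take $n_1=\min\{h,\lfloor\alpha/2\rfloor\}$ and $n_0=\beta-n_1\ge\beta/2$. Each of (a), (b) and (c) implies at least $V_{n_1+1}$ mistakes, and
$$\mathbb EV_{n_1+1}=\frac{(n_1+1)n_0}{\alpha+n_1+1}\ge\frac{\min\{r,\alpha\}\,\beta}{8\alpha}.$$

*Case $\alpha>K/2$ and $\beta\ge2$.* Take $n_0=\lfloor\beta/2\rfloor\ge\beta/3$ and $n_1=\beta-n_0$. Then $h+1\le K-n_0$ and $V_{h+1}\le n_0\le n_1$. Each of (a), (b) and (c) implies at least $V_{h+1}$ mistakes, and
$$\mathbb EV_{h+1}\ge\frac{r\beta}{6K}\ge\frac{r\beta}{12\alpha}.$$

*Case $\alpha>K/2$ and $\beta=1$.* Choose between $(n_0,n_1)=(1,0)$ and $(0,1)$ by a fair coin. Fix the player's random bits, and consider the arms it plays if it never sees a loss. If there are more than $h$ of them, the first choice forces a mistake with probability at least $(h+1)/K$. Otherwise, (b) cannot occur without a mistake, so the second choice forces one with probability $1-O(1/T)$. The limit is at least $(h+1)/(2K)\ge r/(8\alpha)$. □

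**Remark 2.** *For channels in general position, Theorems 1 and 2 determine $L^*(W,\infty,\alpha)$ within a factor $O(\log^2(2r)\log(2rK/\alpha))$. To force a fixed fraction of $K-\alpha$ mistakes, any channel needs rank $\Omega(\alpha/\log^3K)$. Rank $\alpha$ in general position already forces the fraction $1/12$ in the limit.*

## 5. Comparison with Other Adversaries

### 5.1. Channels of Full Rank

Approaching $K-\alpha$ itself requires much more than forcing a fraction of it.

**Theorem 3.** *For a fixed channel of rank $K$, we have $L^*(W,T,\alpha)=K-\alpha-\Theta(1/T)$. For every channel of smaller rank and every $T$, we have $L^*(W,T,\alpha)\le K-\alpha-1/(2K)$.*

(Proof) A channel of rank $K$ is $K$-identifiable. Apply Lemma 3 with $h=K$ and $(n_0,n_1)=(0,\beta)$. Since (b) is impossible, $\beta-O(1/T)$ expected mistakes are forced. An adversary who sees the arms can simulate the signals, so the upper bound $\beta-\Omega(1/T)$ of [1, Theorem 4] also applies.

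If $r<K$, there are at least two opening distributions. The player chooses one uniformly and independently guesses a uniform arm. It uses the distribution until its first mistake. Afterwards it plays non-dirty arms, avoiding the guessed arm whenever possible.

This player makes at most $\beta$ mistakes, and none if no arm is polluted. Otherwise, let $a$ be the lowest-numbered arm among those polluted first. Until that time, the signals are independent of both choices of the player. So, with conditional probability at least $1/(2K)$, arm $a$ is the guess and lies outside the chosen support. Since some other arm is lossless, $a$ is then never played, and at most $\beta-1$ mistakes occur. □

### 5.2. An Adversary Who Also Sees Mistakes

Suppose that the adversary is additionally told $I_t$ whenever $\ell_{t,I_t}=1$. Our lower bounds remain valid, but the proof of Lemma 2 does not apply. For this adversary we prove only a bound that grows with $T$.

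**Theorem 4.** *In this variation, for every channel of rank $r$, a player who knows $r$, $\alpha$ and $T$ can guarantee $O\big(\frac{rK}{\alpha}\log(KT)\big)$ expected mistakes.*

(Proof) Put each arm into $S$ independently with probability $1-e^{-p}$. Play uniformly on the set $R$ of non-dirty arms of $S$. If $R$ is empty, say that $S$ is *exhausted*, and play any non-dirty arm.

Fix the adversary's random bits and let $\delta=1/(KT)$. The vector $v_S=\sum_{a\in S}W_a$ lies in an $r$-dimensional $\ell_1$-ball of radius $K$. This ball has a $\delta$-net $\mathcal N$ in $\ell_1$ of size at most $(3K/\delta)^r$.

Before exhaustion, the adversary observes a mistake on a currently lossy arm $a\in R$, together with signal $y$, with probability $W_a(y)/|R|$. It observes signal $y$ and no mistake with probability
$$\frac1{|R|}\Big(v_S(y)-\sum_{a\in S\text{ dirty or currently lossy}}W_a(y)\Big).$$
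These probabilities depend on $S$ only through $v_S$, $|S|$ and the membership of polluted arms.

For each guess $(v,s)\in\mathcal N\times\{0,\dots,K\}$, define a simulator that looks up membership in $S$ only for polluted arms. It substitutes $(v,s)$ for $(v_S,|S|)$ in these formulas and samples from the $\ell_1$-nearest probability vector on the same outcomes. It stops after $s$ mistakes or $T$ rounds.

For each $S$, some guess makes the total variation error at most $\delta$ per round. For each fixed guess, at least $\alpha$ arms are never looked up, so the simulator ends with all of $S$ polluted with probability at most $e^{-p\alpha}$. Hence
$$\Pr\{S\text{ is exhausted}\}\le T\delta+(K+1)|\mathcal N|e^{-p\alpha}.$$
With $p=\alpha^{-1}\ln(K(K+1)|\mathcal N|)$, this is at most $2/K$. The expected number of mistakes is then at most $pK+2$. □

### 5.3. Comparison

Table 1 places these results between the two bandit settings of [1].

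*Table 1: Minimax expected number of mistakes. The notation $\tilde\Theta$ hides the factor in Remark 2.*

| The adversary observes | Value | Horizon |
|---|---|---|
| Nothing [1] | $(K-\alpha)/(\alpha+1)$ | $T\ge K-\alpha$ |
| Signals of rank $r$, in general position | $\tilde\Theta\big((K-\alpha)\min\{1,r/\alpha\}\big)$ | $T\to\infty$ |
| Signals of rank less than $K$ | at most $K-\alpha-1/(2K)$ | all $T$ |
| Signals of rank $r$, and mistakes | $O\big((rK/\alpha)\log(KT)\big)$ | all $T$ |
| Signals of rank $K$ | $K-\alpha-\Theta(1/T)$ | $T\to\infty$ |
| The chosen arms [1] | $K-\alpha-\Theta(1/T)$ | $T\to\infty$ |

## 6. Concluding Remarks

The lower bound of [1] extends, with its rate $1/T$, to exactly the channels of full rank. For channels in general position, the rank determines the limiting number of mistakes up to logarithmic factors.

Two questions remain open. The first is whether any of the logarithmic factors in Theorem 1 is necessary. The second is whether the dependence on $T$ in Theorem 4 can be removed while keeping the bound nearly linear in $r$.

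## Appendix A. Proof of Proposition 2

Let $\Pi$ be the compact set of distributions supported on at most $h$ arms. The map $\pi\mapsto\pi W$ is continuous and injective on $\Pi$. So there is $\eta>0$ such that, for $\pi,\pi'\in\Pi$,
$$\|\pi W-\pi'W\|\le2\eta\quad\Longrightarrow\quad\max_a|\pi(a)-\pi'(a)|\le\frac1{2K}.$$
Given $\omega$ signals with empirical distribution $f$, choose $\hat\pi\in\Pi$ minimizing $\|\hat\pi W-f\|$. Vote for an arm $a$ of largest $\hat\pi(a)$.

Consider a sequence as in the proposition. Remove its at most $K$ exceptional entries, and let $\pi\in\Pi$ be the empirical distribution of the rest. Then
$$\|\mathbb Ef-\pi W\|\le2K/\omega\qquad\text{and}\qquad\mathbb E\|f-\mathbb Ef\|^2\le1/\omega.$$
Choose $\omega\ge2K^2+K$ so large that, by Chebyshev's inequality, $\|f-\pi W\|\le\eta$ with probability at least $1-1/(4K)$ for every such sequence.

On that event, $\|\hat\pi W-\pi W\|\le2\eta$. The voted arm therefore has $\pi(a)\ge1/K-1/(2K)$, and it occurs at least $(\omega-K)/(2K)\ge K$ times. □
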